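# Tight Round Complexity of Local ADA: A Multi-Round View of Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Accelerated Dual Ascent (Local ADA) alternates $K$ local SGD steps with one exchange between neighbors. Yang, Zeng, Pan, Yildirim and Qiu (2026) proved that it converges for every $K$, and that it needs only $\widetilde O(\sqrt{\kappa/p})$ rounds when $K\gtrsim\kappa+\kappa^4\sigma^2/(\mu^2p\epsilon)$. Here $\kappa$ is the condition number and $p$ is the spectral gap. Under the same assumptions, we show that the round complexity of the optimally tuned method is
$$\widetilde\Theta\Big(\sqrt{\frac\kappa p}+\frac\kappa K+\frac{\sigma^2}{\mu^2K\epsilon}\Big)\qquad\text{for every }K\ge1 .$$
Without noise, the bounds match up to a constant. The upper bound needs no momentum, and it allows each client to take a different number of steps in each round. Our lower bound covers all constant stepsizes and momenta. The analysis compares each local iterate with a filtered combination of past and future iterates.

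## 1. Introduction

Suppose that $M$ clients on a network wish to solve
$$\min_{x\in\mathbb R^n}F(x):=\frac1M\sum_{m=1}^MF_m(x),\tag{1}$$
where each $F_m$ is $\mu$-strongly convex and $L$-smooth. Client $m$ can sample gradients of $F_m$ with variance at most $\sigma^2$. Since communication is usually more expensive than computation, clients take several local steps between exchanges.

Yang et al. (2026) analyze such a method, Local ADA, by treating the result of $K$ local steps as an inexact gradient of the dual function. Let $\kappa=L/\mu$, let $\epsilon$ be the target mean squared distance to the solution, and put
$$S=\frac{\sigma^2}{\mu^2K\epsilon}.$$
Their main theorem (Theorem 2.4, stated explicitly as Theorem C.2) gives $\widetilde O(\kappa/p+\kappa^2/(Kp^2)+\kappa^4S/p^3)$ rounds for arbitrary $K$. It gives the accelerated rate $\widetilde O(\sqrt{\kappa/p})$ only when $K$ is large enough to nearly solve each local problem. This leaves the following question.

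> *What is the round complexity of Local ADA for a given number of local steps, and how many steps does acceleration require?*

### 1.1. Our Contributions

We answer both parts up to logarithmic factors. Theorem 2.3 shows that $\widetilde O(\sqrt{\kappa/p}+\kappa/K+S)$ rounds suffice. This improves all three terms of the earlier bound polynomially, and it removes $\kappa$ and $p$ from the noise term. The accelerated rate therefore holds once
$$K\gtrsim\sqrt{\kappa p}+\sqrt{\frac p\kappa}\,\frac{\sigma^2}{\mu^2\epsilon}.\tag{2}$$
The two terms are smaller than those previously required by factors $\sqrt{\kappa/p}$ and $\kappa^{9/2}p^{-3/2}$. The theorem allows arbitrary step counts $K_{m,t}\ge K$ that vary with the client and the round.

Theorem 2.4 shows that no constant choice of stepsizes and momentum avoids the terms $\kappa/K$ and $S$. Hence (2) is also necessary, up to logarithms. It also follows that the error of the clients' final iterates has no linear speedup in $M$, even with independent samples.

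*Table 1.* Communication rounds, with logarithmic factors omitted.

| Method and analysis | Rounds | Setting |
|---|---|---|
| LED (Alghunaim, 2024) | $\kappa^2/p$ | ample local samples |
| Decentralized Scaffnew (Mishchenko et al., 2022) | $\sqrt{\kappa/p}+1/p$ | $\sigma=0$, random common step count |
| MG-ADSGD (Sun & Yuan, 2026) | $\sqrt{\kappa/p}+S/M$ | minibatches, repeated gossip, no local steps |
| Local ADA without momentum (Alghunaim & Sayed, 2020) | $\kappa/p$ | $\sigma=0$, $K=1$ |
| Local ADA (Yang et al., 2026) | $\kappa/p+\kappa^2/(Kp^2)+\kappa^4S/p^3$ | any common $K$ |
| Local ADA (Yang et al., 2026) | $\sqrt{\kappa/p}$ | $K\gtrsim\kappa$, $S\lesssim p/\kappa^4$ |
| **Local ADA, Theorem 2.3** | $\sqrt{\kappa/p}+\kappa/K+S$ | any $K_{m,t}\ge K$ |
| **Lower bound for Local ADA, Theorem 2.4** | $\kappa/K+S$ | every network |
| General lower bound (Scaman et al., 2017) | $\sqrt{\kappa/p}$ | worst-case network |

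### 1.2. Related Work

**Distributed optimization.** Without noise, the rate $\sqrt{\kappa/p}$ is attained using Nesterov momentum or Chebyshev mixing (Scaman et al., 2017; Kovalev et al., 2020). Stochastic versions combine minibatches with repeated gossip (Rogozin et al., 2021; Sun & Yuan, 2026; Kluger et al., 2026). They have no $\kappa/K$ term, and they gain a factor $M$ when the noise is independent across clients. We do not improve their bounds. Theorem 2.4 shows that the remaining gap to them is a property of Local ADA itself.

**Primal-dual methods with local steps.** Mishchenko et al. (2022) showed that local steps can replace momentum, using random communication times on networks with $p\gtrsim1/\kappa$. Guo et al. (2026) extend this approach. Liu et al. (2020) and Sadiev et al. (2022) accelerate by solving local problems to a prescribed relative accuracy. Alghunaim and Sayed (2020) analyze the noiseless case of our recursion with one local step and a dual stepsize of order $\mu$.

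**Alternating updates and multipliers.** Alternating descent-ascent conserves a quadratic energy on bilinear games (Bailey et al., 2020). Zhang et al. (2022) study it through integral quadratic constraints, and Nan et al. (2026) prove an ergodic $O(1/T)$ rate in matrix games. Summing convexity inequalities over past and future iterates is the multiplier method of Zames and Falb (1968), which Lessard et al. (2016) applied to optimization. We also adapt the last-iterate argument of Shamir and Zhang (2013) and the summability argument of Datko (1970). Our technical additions are the one-round inequality of Lemma 3.1 and a multiplier that tolerates unequal step counts and noise.

## 2. Decentralized Optimization

**Notations.** Vector norms are Euclidean, and matrix norms are operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

We keep the assumptions of Yang et al. (2026) on the mixing matrix and the objectives.

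**Assumption 2.1.** The matrix $W\in\mathbb R^{M\times M}$ is symmetric, $W\mathbf 1=\mathbf 1$, and $-I\preceq W\preceq I$. Its second largest singular value is $1-p<1$.

Thus $I-W$ has kernel $\operatorname{span}(\mathbf 1)$, and its nonzero eigenvalues lie in $[p,2]$.

**Assumption 2.2.** Each $F_m$ is $\mu$-strongly convex and $L$-smooth. Given all earlier rounds and the earlier samples of client $m$, the estimate $g_m(x)$ has mean $\nabla F_m(x)$ and variance at most $\sigma^2$.

All clients start from a point $x_0$. With $x^*$ the solution of (1), define
$$\mathcal E_t=\frac1M\sum_m\mathbb E\|x_t^m-x^*\|^2,\qquad R^2=\|x_0-x^*\|^2+\frac1{\mu LM}\sum_m\|\nabla F_m(x^*)\|^2 .$$
The error $\mathcal E_t$ is the sum of the error of the network average and the consensus error.

### 2.1. Local Accelerated Dual Ascent

**Algorithm 1 (Local ADA).** Choose $\eta,\tau>0$ and $\beta\in[0,1)$, and set $\zeta_0^m=\widetilde\zeta_0^m=0$. In round $t$, client $m$ does the following.

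1. Starting from $x^m_{t,0}=x_t^m$, it computes, for $0\le k<K_{m,t}$,
$$x^m_{t,k+1}=x^m_{t,k}-\frac{\eta}{K_{m,t}}\big(g_m(x^m_{t,k})+\widetilde\zeta^m_t\big).$$
2. It sends $x^m_{t+1}=x^m_{t,K_{m,t}}$ to its neighbors.
3. It updates
$$\zeta^m_{t+1}=\widetilde\zeta^m_t+\tau\Big(x^m_{t+1}-\sum_jW_{mj}x^j_{t+1}\Big),\qquad \widetilde\zeta^m_{t+1}=\zeta^m_{t+1}+\beta(\zeta^m_{t+1}-\zeta^m_t).$$

The schedule $(K_{m,t})$ is any deterministic array of positive integers. A client needs to know $K_{m,t}$ only when round $t$ begins. For $K_{m,t}\equiv K$, this is the recursion of Yang et al. (2026) with $\tau_1=\tau/M$, $\tau_2=M\eta/K$, and the dual variables multiplied by $M$.

**Comparison with other algorithms.** LED and Scaffnew also mix the local models after each exchange, which damps disagreement. Local ADA never mixes them. With $\beta=0$, the only damping comes from the curvature of the objectives.

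### 2.2. Convergence

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $K_{m,t}\ge K\ge1$ for all $m,t$. For $0<\theta\le c\min\{\sqrt{p/\kappa},K/\kappa\}$, run Algorithm 1 with*
$$\eta=\theta/\mu,\qquad\tau=\theta L/p,\qquad\beta=0 .$$

*(a) For every $t\ge0$,*
$$\mathcal E_t\le Ce^{-c\theta t}R^2+\frac{C\sigma^2}{\mu^2K}\Big[\theta\log(eK)+\exp\Big(-c\big(\theta\sqrt{\kappa/p}\big)^{-1/2}\Big)\Big].$$

*(b) For $0<\epsilon\le R^2/2$, a suitable $\theta$ gives $\mathcal E_t\le\epsilon$ for all*
$$t\ge C\Big[\sqrt{\frac\kappa p}\,\log^2(e+S)+\frac\kappa K+S\log(eK)\Big]\log\frac{R^2}\epsilon .$$

Without noise, the bound is $O((\sqrt{\kappa/p}+\kappa/K)\log(R^2/\epsilon))$. So $\lceil\sqrt{\kappa p}\,\rceil$ local steps give the optimal rate, and one step suffices when $p\le1/\kappa$.

The dual stepsize can be as large as $c\mu\sqrt{\kappa/p}$, whereas the earlier analysis requires $\tau\le\mu/8$. Exact dual gradient ascent can diverge with such a stepsize. Here the unfinished local solves make the primal variable lag behind the dual one, and this lag acts as momentum.

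**Theorem 2.4.** *Let $\kappa\ge4$, $0<\epsilon\le R^2/2$ and $K_{m,t}\equiv K$, and let $W$ satisfy Assumption 2.1. Fix any $\eta,\tau>0$ and $\beta\in[0,1)$. Suppose that $\mathcal E_t\le\epsilon$ for all $t\ge T$ on every instance that satisfies Assumption 2.2, has independent noise across clients, and has initial error at most $R^2$. Then*
$$T\ge\frac1{16}\max\Big\{\frac\kappa K,\,S\Big\}\log\frac{R^2}\epsilon .$$

The remaining term is supplied by Scaman et al. (2017, Section 3.3). For each $p$ and all sufficiently large $\kappa$, they give a network and a noiseless instance on $\ell_2$ on which every black-box first-order method needs $\Omega(\sqrt{\kappa/p}\log(1/\epsilon))$ rounds for small $\epsilon$. Our upper bound is dimension-free. It is therefore tight in the worst case up to the factors $\log^2(e+S)$ and $\log(eK)$, and tight up to a constant when $\sigma=0$.

### 2.3. Extension to Function Values and Convex Objectives

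Averaging over time bounds the objective gap without losing a factor $\kappa$. Regularization then covers convex objectives with no outer loop.

**Corollary 2.5.** *Let $K_{m,t}\equiv K$. Let $\bar x$ be the average of the iterates $x_t^m$ over all clients and the last $\lceil1/\theta\rceil$ rounds. Under Assumptions 2.1 and 2.2, a suitable $\theta$ gives $\mathbb EF(\bar x)-F(x^*)\le\epsilon$ after*
$$\widetilde O\Big(\sqrt{\frac\kappa p}+\frac\kappa K+\frac{\sigma^2}{\mu K\epsilon}\Big)$$
*rounds. If the $F_m$ are only convex and smooth, $\|x_0-x^*\|\le D$ and $\epsilon\le LD^2$, then applying the method to $F_m+\frac{\epsilon}{2D^2}\|\cdot-x_0\|^2$ gives the same guarantee after*
$$\widetilde O\Big(\sqrt{\frac{LD^2}{p\epsilon}}+\frac{LD^2}{K\epsilon}+\frac{\sigma^2D^2}{K\epsilon^2}\Big)$$
*rounds.*

## 3. Analysis Framework

Take the parameters of Theorem 2.3 and translate so that $x^*=0$. Define
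$$f_m(x)=\eta\big[F_m(x)-F_m(0)-\langle\nabla F_m(0),x\rangle\big],\qquad z_t^m=\eta\big(\zeta_t^m+\nabla F_m(0)\big).$$
Let $A=(\eta\tau(I-W))^{1/2}$ act on the client index, and let $A^+$ be its pseudoinverse. Since $\sum_mz_t^m=0$, we have $z_t=A\lambda_t$ for $\lambda_t=A^+z_t$. Put
$$\ell=\kappa\theta,\qquad a=\theta\sqrt{2\kappa/p},\qquad s^2=\eta^2\sigma^2/K .$$
Then $f_m$ is $\theta$-strongly convex and $\ell$-smooth, with minimum $f_m(0)=0$. Moreover $\|A\|\le a$ and $\|A^+\|^2\le1/(\theta\ell)$.

We now suppress the client index. The symbol $\mathbf E$ denotes expectation together with the average over clients. Within a round we write $J=K_{m,t}$ and $\operatorname{avg}_k=\frac1J\sum_{k=0}^{J-1}$. The algorithm becomes
$$x_{t,k+1}=x_{t,k}-\frac1J(g_{t,k}+\xi_{t,k}+z_t),\qquad\lambda_{t+1}=\lambda_t+Ax_{t+1}.\tag{3}$$
Here $g_{t,k}=\nabla f(x_{t,k})$, and the $\xi_{t,k}$ are martingale differences with conditional second moment at most $Ks^2$. Set $\xi_{t,-1}=0$, and define
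$$\Delta_t=x_{t+1}-x_t,\qquad G_t=\operatorname{avg}_k(g_{t,k}+\xi_{t,k})=-\Delta_t-z_t,\qquad e_t=\xi_{t,J-1}/J,$$
$$P_t=x_{t,J-1}-g_{t,J-1}/J=x_{t+1}+z_t/J+e_t.\tag{4}$$
With $f^*$ the convex conjugate, we measure the dissipation in round $t$ by
$$\Phi_t=f(P_t)+\operatorname{avg}_kf^*(g_{t,k})\ \ge\ \frac\theta2\|P_t\|^2+\frac1{2\ell}\operatorname{avg}_k\|g_{t,k}\|^2.\tag{5}$$

The first result bounds this dissipation. Its quadratic error term is small whenever the displacement $\Delta_t$ is close to a freely chosen vector $v$.

**Lemma 3.1.** *Let $\ell\le K$. There are numbers $H_0,\dots,H_{J-1}\in[0,9]$, depending only on $J$, such that every square-integrable random vector $v$ satisfies*
$$\Big(1-\frac\ell K\Big)\mathbf E\Phi_t\le\mathbf E\Big[\langle G_t,P_t\rangle+\operatorname{avg}_k(H_k-1)\langle g_{t,k}+\xi_{t,k-1},v\rangle+\frac12\|\Delta_t+e_t-v\|^2\Big]+Cs^2\log(eK).$$
*The vector $v$ may depend on the client and on future samples.*

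For a horizon $T\ge1$, let
$$V_t=\mathbf E(\|x_t\|^2+\|\lambda_t\|^2),\qquad V=\max_{0\le t\le T}V_t,\qquad\Phi=\sum_{t<T}\mathbf E\Phi_t .$$

**Theorem 3.2.** *If $a\le c$ and $\ell\le cK$, then*
$$V+\Phi+\theta\sum_{t<T}V_t\le C(V_0+\mathcal N_T),\qquad\text{where}\quad\mathcal N_T=Ts^2\log(eK)+T^2s^2e^{-c/\sqrt a}.$$
*The same holds with any round taken as the initial one.*

### 3.1. Proof Sketches for Theorems 2.3 and 3.2

**Proof sketch for Theorem 3.2.** Consider the energy $E_t=\frac12V_t-\frac12\mathbf E\langle Ax_t,\lambda_t\rangle$. For $a\le1$ it lies between $V_t/4$ and $3V_t/4$. Expanding with (3) gives
$$E_t-E_{t+1}=\mathbf E\Big\langle G_t,\frac{x_t+x_{t+1}}2\Big\rangle.\tag{6}$$
The right side can be negative, because the gradients are not evaluated at the midpoint. We therefore sum over many rounds.

Split $\Delta_t=v_t+r_t$ into low and high temporal frequencies, and use $v_t$ in Lemma 3.1. When $a$ is small, the coupling barely affects high frequencies, so $\sum_t\langle G_t,r_t\rangle$ is at most about $-\sum_t\|r_t\|^2$. This pays for the quadratic term in the lemma.

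As in Bernstein's inequality for band-limited signals, $v_t$ is a combination of past and future iterates with small total weight. Some weights are negative. We make them nonnegative by adding a symmetric combination whose total inner product with $G$ vanishes up to boundary terms. The Fenchel–Young inequality then bounds the remaining terms by a fraction of $\Phi$. Appendices A and B give the details.

**Proof sketch for Theorem 2.3.** Theorem 3.2 bounds both the sum and the maximum of $V_t$. The bound on the sum gives a round with small error among the first $O(1/\theta)$. The bound on the maximum keeps the error small until the end of that block. Appendix C iterates this argument.

## 4. Conclusion

The round complexity of Local ADA is $\widetilde\Theta(\sqrt{\kappa/p}+\kappa/K+S)$, and it is attained with unequal local workloads and no momentum. Two questions remain open. We do not know whether the factors $\log^2(e+S)$ and $\log(eK)$ are necessary. Our lower bound also concerns the clients' iterates, so it does not decide whether averaged outputs can gain a factor $M$ under independent noise.

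# A. Proofs for Preliminaries

In Appendices A and B, $\omega>0$ is a small parameter that is eventually fixed as an absolute constant. Until then, $C$ is independent of $\omega$, while $C_\omega$ and $c_\omega$ depend only on $\omega$. We assume
$$a\le\omega^2/4,\qquad\ell\le\omega^2K.\tag{7}$$
For sequences on $\mathbb Z$, write $(d*u)_t=\sum_jd_ju_{t-j}$ and $\hat d(\varphi)=\sum_jd_je^{-\mathrm ij\varphi}$. Let $\delta_j$ be the unit mass at $j$. Inequalities between sequences are entrywise.

**Lemma A.1.** *For small $\omega$, there exist $c_\omega\in(0,1]$, real sequences $d,b$, and an even function $\psi:[-\pi,\pi]\to[0,1]$ vanishing on $[-\omega,\omega]$, with the following properties.*

1. *$\hat d(\varphi)=(1-\psi(\varphi))(1-e^{-\mathrm i\varphi})$, and $b$ is even and nonnegative.*
2. *$\|d\|_*+\|b\|_*\le C\omega$, where $\|d\|_*=\sum_j|d_j|e^{c_\omega\sqrt{|j|}}$.*
3. *The sequences $h=\frac14\delta_1+\frac12(\delta_0+\delta_1)*b$ and $\nu=\sum_{i\ge1}|d|^{*i}$ satisfy $h*\nu+9\nu\le h$.*

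*Proof.* Convolve the indicator of $[-3/2,3/2]$ with the uniform densities on $[-1/(4i^2),1/(4i^2)]$ for all $i\ge1$. The resulting function $\chi$ is even, takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Placing one derivative on each of the first $i$ densities gives $|\chi^{(i)}|\le4^i(i!)^2$. Set $\psi(\varphi)=1-\chi(\varphi/\omega)$, which determines a real sequence $d$.

We have $\|\hat d\|_{L^1}\le C\omega^2$ and $\|\hat d''\|_{L^1}\le C$. Hence $|d_j|\le C\min\{\omega^2,j^{-2}\}$ and $\sum_j|d_j|\le C\omega$.

Integrating by parts $i$ times gives $|d_j|\le C_\omega^{i+1}(i!)^2|j|^{-i}$. Taking $i$ to be a small multiple of $\sqrt{|j|}$ shows that $d_j$ decays exponentially in $\sqrt{|j|}$. By dominated convergence, $\|d\|_*\le C\omega$ when $c_\omega$ is small enough.

The norm $\|\cdot\|_*$ is submultiplicative under convolution, so $\|\nu\|_*\le C\omega$. Define
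$$\bar\nu_j=\nu_j+\nu_{-j}+\nu_{j-1}+\nu_{-j-1},\qquad b=20\sum_{i\ge1}\bar\nu^{*i}.$$
Then $b$ is even, $\|b\|_*\le C\omega$, and $b=20\bar\nu+b*\bar\nu$. Since $\bar\nu$ dominates both $\nu$ and $\delta_1*\nu$,
$$h*\nu+9\nu\le10\bar\nu+\tfrac12(\delta_0+\delta_1)*b*\bar\nu\le\tfrac12(\delta_0+\delta_1)*b\le h.\qquad\square$$

Fix the horizon $T$. Let $u_t=x_{t+1}$ for $0\le t<T$, and let $u_t=0$ otherwise. Define
$$v=d*u,\qquad\bar u_t=\frac{u_t+u_{t-1}}2,\qquad r_t=\Delta_t-v_t,\qquad\mathcal R=\sum_{t<T}\mathbf E\|r_t\|^2 .$$
Sums over $t<T$ start at $0$. All second moments are finite, because (3) has Lipschitz coefficients.

These filters use future iterates, so we must bound their correlation with the noise.

**Lemma A.2.** *Let $0\le t<T$ and $n_t=\operatorname{avg}_k\alpha_k\xi_{t,k}$, with deterministic coefficients $|\alpha_k|\le10$. If $y$ is $d*u$ or $h*u$, then*
$$|\mathbf E\langle n_t,y_t\rangle|\le C_\omega s^2+Cse^{-c_\omega/\sqrt a}\sqrt V .$$

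*Proof.* Orthogonality of martingale differences gives $\mathbf E\|n_t\|^2\le Cs^2$. Thus $\mathbf E\langle n_t,x_{t+j}\rangle$ is at most $Cs\sqrt V$ in absolute value whenever $0\le t+j\le T$. It vanishes for $j\le0$.

Let $(x^\circ,\lambda^\circ)$ be the noiseless run of (3) started from $(x_t,\lambda_t)$. Fix a client and a round numbered $t$ or later. Let $\varrho_k$ be the $L^2$ distance between the $k$-th local iterates of the two runs, and let $Z$ be the $L^2$ distance between their values of $z$. The map $x\mapsto x-\nabla f(x)/J$ is nonexpansive, so
$$\varrho_{k+1}^2\le(\varrho_k+Z/J)^2+s^2/J .$$
By induction, $\varrho_k\le\varrho_0+kZ/J+s\sqrt{k/J}$.

Define
$$U_j=(\mathbf E\|x_{t+j}-x^\circ_{t+j}\|^2)^{1/2}+(\mathbf E\|\lambda_{t+j}-\lambda^\circ_{t+j}\|^2)^{1/2}.$$
Minkowski's inequality and the dual update give $U_{j+1}\le(1+a)^2U_j+(1+a)s$, with $U_0=0$. Hence $U_j\le Cjs$ for $1\le j\le1+1/a$.

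The noiseless run is determined before round $t$, so it is orthogonal to $n_t$. Therefore $|\mathbf E\langle n_t,x_{t+j}\rangle|\le Cjs^2$ for these $j$. Sum against $|d_{1-j}|$ or $h_{1-j}$, using this bound for $j\le1+1/a$ and the bound $Cs\sqrt V$ for larger $j$. Lemma A.1(2) gives the claim. $\square$

# B. Proofs for the Analysis Framework

**Proof of Lemma 3.1.** Fix a client and drop the round index. Set
$$Q_k=x_k-g_k/J,\qquad Q_{-1}=x_0+z/J,\qquad\phi_k=f(x_k)-\frac{\|g_k\|^2}{2J},\qquad\check g_k=g_k+\xi_{k-1}.$$
Then $Q_{J-1}=P$ and $Q_k-Q_{k-1}=-(\check g_k+z)/J$ for $0\le k<J$.

Since $f$ is convex and $\ell\le J$, we have $f(x_i)\ge f(x_k)+\langle g_k,x_i-x_k\rangle+\|g_i-g_k\|^2/(2J)$. This rearranges to
$$\phi_k\le\phi_i+\langle g_k,Q_k-Q_i\rangle\qquad(0\le i,k<J).\tag{8}$$
The descent lemma, Fenchel's equality and $f^*(g)\ge\|g\|^2/(2\ell)$ give
$$f(P)\le\phi_{J-1},\qquad\phi_k+(1-\ell/J)f^*(g_k)\le\langle g_k,Q_k\rangle.\tag{9}$$

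*Step 1: a random chain of indices.* Start at $-1$ and jump to a uniform element of $\{0,\dots,J-1\}$. From an index $0\le i\le J-2$, jump forward by a length uniform on $\{1,\dots,\lfloor(J-i)/2\rfloor\}$. Stop at $J-1$. Let $q_{ik}$ be the probability that the jump $i\to k$ occurs, and set $H_k=\sum_iq_{ik}(k-i)$.

For an integer $N\ge1$, consider the indices $i\ge0$ with $N<J-i\le2N$. A jump from such an index has mean length at least $N/4$, and all these jumps together have length at most $2N$. So the expected number of visits to these indices is at most $8$. Summing over dyadic $N$ gives $\sum_{i,k}q_{ik}\le C\log(eJ)$.

A jump into $k$ from $i\ge0$ starts in the range with $N=J-k$. Also, $q_{ik}(k-i)$ is at most the probability of visiting $i$. Thus $H_k\le(k+1)/J+8\le9$.

Apply (9) at the first index reached and (8) at every later jump. Averaging over the chain gives
$$(1-\ell/J)\Phi_t\le\operatorname{avg}_k\langle g_k,Q_{-1}\rangle+\sum_{i,k}q_{ik}\langle g_k,Q_k-Q_i\rangle.\tag{10}$$

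*Step 2: inserting the noise.* For $i<k$, the point $Q_i$ is determined before $\xi_{k-1}$ is drawn. By nonexpansiveness, $Q_k$ lies within $\|\xi_{k-1}\|/J$ of the point it would equal if $\xi_{k-1}$ were zero. That point is also determined beforehand. Therefore
$$|\mathbb E\langle\xi_{k-1},Q_k-Q_i\rangle|\le Ks^2/J,\qquad\mathbb E\langle\xi_{k-1},Q_{-1}\rangle=0 .$$
Replacing $g_k$ by $\check g_k$ on the right of (10) thus changes its expectation by at most $CKs^2\log(eJ)/J\le Cs^2\log(eK)$.

*Step 3: a pathwise inequality.* Put $\rho_k=-(\check g_k+z+v)$, $\bar\rho=\operatorname{avg}_k\rho_k$ and $\check G=\operatorname{avg}_k\check g_k$. Then
$$Q_k-Q_i=\frac{k-i}Jv+\frac1J\sum_{i<j\le k}\rho_j,\qquad\check g_k=\check G+\bar\rho-\rho_k .$$
Each $j\in\{0,\dots,J-1\}$ lies in $(i,k]$ for exactly one jump of the chain. Hence
$$\sum_{i,k}q_{ik}\langle\check g_k,Q_k-Q_i\rangle=\operatorname{avg}_kH_k\langle\check g_k,v\rangle+\langle\check G+\bar\rho,\bar\rho\rangle-\frac1J\sum_{i,k}q_{ik}\sum_{i<j\le k}\langle\rho_k,\rho_j\rangle .$$
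For each $i$, the weight $q_{ik}$ is constant for $k$ in an interval $(i,i']$ and zero elsewhere. Moreover,
$$\sum_{i<j\le k\le i'}\langle\rho_k,\rho_j\rangle\ge\frac12\Big\|\sum_{i<j\le i'}\rho_j\Big\|^2 .$$
So every $i$ contributes a nonnegative amount to the subtracted term, and $i=-1$ contributes at least $\frac12\|\bar\rho\|^2$.

Since $Q_{-1}+\bar\rho=P-v$, the modified right side of (10) is at most
$$\langle\check G,P\rangle+\operatorname{avg}_k(H_k-1)\langle\check g_k,v\rangle+\tfrac12\|\bar\rho\|^2 .$$
Finally, $\bar\rho=\Delta+e-v$, $\check G=G-e$ and $\mathbb E\langle e,P\rangle=0$. Averaging over clients completes the proof. $\square$

The next lemma uses only the linear relations $G_t=-\Delta_t-A\lambda_t$ and $\lambda_{t+1}=\lambda_t+Ax_{t+1}$.

**Lemma B.1.** *Under (7),*
$$\Big|\sum_{t<T}\mathbf E\langle G_t,(b*\bar u)_t\rangle\Big|\le C\omega V,\tag{11}$$
$$\sum_{t<T}\mathbf E\langle G_t,r_t\rangle\le-(1-\omega)\mathcal R+C\omega V+C\sqrt{V_0V}.\tag{12}$$

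*Proof.* For $t\in\mathbb Z$, define
$$\Delta'_t=u_t-u_{t-1},\qquad\lambda'_t=\lambda_t1_{\{0\le t<T\}},\qquad G'=-\Delta'-A\lambda',\qquad r'=\Delta'-v .$$
With $\iota=\lambda_0\delta_0-\lambda_T\delta_T$, direct substitution gives
$$\lambda'_t-\lambda'_{t-1}=Au_{t-1}+\iota_t,\qquad G'=G1_{[0,T)}-x_0\delta_0+x_T\delta_T.\tag{13}$$

*Proof of (11).* Convolution with the even sequence $b$ is self-adjoint and commutes with shifts. Therefore
$$\sum_{\mathbb Z}\langle\Delta'_t,(b*\bar u)_t\rangle=0,\qquad\sum_{\mathbb Z}\langle(b*\lambda')_t,\lambda'_{t+1}-\lambda'_{t-1}\rangle=0 .$$
By (13), $2A\bar u_t=\lambda'_{t+1}-\lambda'_{t-1}-\iota_{t+1}-\iota_t$. Since $A$ is symmetric,
$$\sum_{\mathbb Z}\mathbf E\langle G'_t,(b*\bar u)_t\rangle=\frac12\sum_{\mathbb Z}\mathbf E\langle(b*\lambda')_t,\iota_{t+1}+\iota_t\rangle .$$
The right side has at most four nonzero terms, each bounded by $C\|b\|_1V$. Replacing $G'$ by $G1_{[0,T)}$ adds two more terms of this size.

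*Proof of (12).* We have $\widehat{r'}=\psi\widehat{\Delta'}$. By Parseval's identity and $0\le\psi\le1$,
$$\Sigma:=\sum_{\mathbb Z}\mathbf E\langle\Delta'_t,r'_t\rangle=\frac1{2\pi}\int_{-\pi}^\pi\psi\,\mathbf E\|\widehat{\Delta'}\|^2\,d\varphi\ \ge\ \sum_{\mathbb Z}\mathbf E\|r'_t\|^2 .$$
On the support of $\psi$, we have $|1-e^{-\mathrm i\varphi}|\ge\omega/2$. There, (13) and (7) give, in the norm $(\mathbf E\|\cdot\|^2)^{1/2}$,
$$\|A\widehat{\lambda'}\|\le\frac{4a^2}{\omega^2}\|\widehat{\Delta'}\|+\frac{2a}\omega\|\hat\iota\|\le\frac\omega2\big(\|\widehat{\Delta'}\|+\|\hat\iota\|\big).$$
It follows that $|\sum_{\mathbb Z}\mathbf E\langle A\lambda'_t,r'_t\rangle|\le\omega\Sigma+\omega V$. Hence
$$\sum_{\mathbb Z}\mathbf E\big[\langle G'_t,r'_t\rangle+(1-\omega)\|r'_t\|^2\big]\le\omega V .$$
We compare the summands with those of (12).

- For $t\notin[0,T]$, they are nonnegative, because $G'_t=0$.
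- For $0<t<T$, we have $(G'_t,r'_t)=(G_t,r_t)$.
- For $t=0$, we have $(G'_0,r'_0)=(G_0-x_0,r_0-x_0)$. This changes the summand by at most $C\sqrt{V_0V}$.
- For $t=T$, we have $G'_T=x_T$ and $r'_T=-x_T-v_T$, with $\mathbf E\|v_T\|^2\le C\omega^2V$. This summand is at least $-C\omega V$.

Together these give (12). $\square$

**Proof of Theorem 3.2.**

**Part I: Summing the one-round inequality.** Define $w_t=(G_t+r_t)/J-e_t$. Since $z_t=-G_t-r_t-v_t$, equation (4) becomes
$$P_t=x_{t+1}-v_t/J-w_t.\tag{14}$$
We also have the identity
$$x_{t+1}=\frac34\cdot\frac{x_t+x_{t+1}}2+\frac58(r_t+v_t)+\frac14x_t .$$
For $1\le t<T$, the last term equals $(h*u)_t-(b*\bar u)_t$. Using the same expression at $t=0$ changes its inner product with $G_0$ by at most $C\sqrt{V_0V}$ in expectation.

Insert these identities into Lemma 3.1 with $v=v_t$, and sum over $t<T$. Apply (6), (11), (12) and $\frac12\|r+e\|^2\le(\frac12+\omega)\|r\|^2+\|e\|^2/\omega$. The remaining inner products that contain the noise explicitly are
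$$\langle\operatorname{avg}_k\xi_{t,k},(h*u)_t\rangle\quad\text{and}\quad\Big\langle\operatorname{avg}_k\big[(\tfrac58-\tfrac1J)\xi_{t,k}+(H_k-1)\xi_{t,k-1}\big],v_t\Big\rangle .$$
Lemma A.2 bounds both. We then apply Young's inequality to $\sqrt{V_0V}$ and to $Tse^{-c_\omega/\sqrt a}\sqrt V$. Taking $c\le2c_\omega$ in $\mathcal N_T$, we obtain
$$(1-\omega^2)\Phi+\Big(\frac18-2\omega\Big)\mathcal R+\frac34E_T\le\sum_{t<T}\mathbf E\big[\operatorname{avg}_k\langle g_{t,k},y_{t,k}\rangle-\langle G_t,w_t\rangle\big]+C\omega V+C_\omega(V_0+\mathcal N_T),\tag{15}$$
where
$$y_{t,k}=(h*u)_t+c_{t,k}(d*u)_t,\qquad c_{t,k}=H_k-\tfrac38-\tfrac1J\in[-9,9].$$

**Part II: The comparison points have nonnegative weights.** Fix a client $m$. On the indices $0,\dots,T-1$, equation (14) reads $(I-B)u=P+w$, where $B_{tt'}=d_{t-t'}/K_{m,t}$. The Neumann series converges, and
$$\big|\big((I-B)^{-1}-I\big)_{tt'}\big|\le\nu_{t-t'} .$$
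Using $|d|+|d|*\nu=\nu$, we obtain
$$y_{t,k}=\sum_{t'<T}\Omega_{t,k,t'}(P_{t'}+w_{t'}),\qquad|\Omega_{t,k,t'}-h_{t-t'}|\le(h*\nu+9\nu)_{t-t'} .$$
By Lemma A.1(3), $0\le\Omega_{t,k,t'}\le2h_{t-t'}$. Also $\|2h\|_1\le\frac12+C\omega\le\frac23$.

Now use $\langle g,P\rangle\le f^*(g)+f(P)$, where $f$ and $f^*$ are nonnegative. This yields
$$\sum_{t<T}\mathbf E\operatorname{avg}_k\sum_{t'<T}\Omega_{t,k,t'}\langle g_{t,k},P_{t'}\rangle\le\frac23\Phi.\tag{16}$$

**Part III: Absorbing the errors.** Let $\Gamma=\sum_{t<T}\mathbf E(\operatorname{avg}_k\|g_{t,k}\|^2+\|G_t\|^2)$. By (5) and (7),
$$\Gamma/K\le C(\omega^2\Phi+Ts^2).$$
Since $\mathbf E\|e_t\|^2\le s^2/K$,
$$K\sum_{t<T}\mathbf E\|w_t\|^2\le C(\Gamma/K+\mathcal R+Ts^2).$$
By Cauchy–Schwarz and $\|2h\|_1\le1$, the terms of (15) that contain $w$ total at most
$$C\sqrt{\Gamma/K}\,\sqrt{\Gamma/K+\mathcal R+Ts^2}\le C\omega(\Phi+\mathcal R)+C_\omega Ts^2 .$$
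Combine this with (15), (16) and $E_T\ge V_T/4$. For small $\omega$,
$$\Phi+V_T\le C\omega V+C_\omega(V_0+\mathcal N_T).\tag{17}$$

Now fix $\omega$ so that all earlier smallness requirements hold and $C\omega\le1/2$ in (17). Inequality (17) also holds for every shorter horizon, and its right side is nondecreasing in the horizon. Maximizing over horizons gives $V\le C(V_0+\mathcal N_T)$. Then (17) gives the same bound for $\Phi$.

**Part IV: Bounding the sum of the errors.** From (4) and (5),
$$\sum_{t=1}^T\mathbf E\|x_t\|^2\le\frac{6\Phi}\theta+3a^2\sum_{t<T}\mathbf E\|\lambda_t\|^2+3Ts^2.\tag{18}$$
The vector $\lambda_t$ lies in the range of $A$ and is determined before round $t$. Hence
$$\mathbf E\|\lambda_t\|^2=-\mathbf E\langle A^+\lambda_t,\Delta_t\rangle-\mathbf E\langle A^+\lambda_t,\operatorname{avg}_kg_{t,k}\rangle .$$
By $\|A^+\|^2\le1/(\theta\ell)$ and (5), the second term is at most $\frac14\mathbf E\|\lambda_t\|^2+2\mathbf E\Phi_t/\theta$. Summation by parts shows that the first terms add up to
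$$\mathbf E\Big[\langle A^+\lambda_0,x_0\rangle-\langle A^+\lambda_T,x_T\rangle+\sum_{t=1}^T\langle A^+Ax_t,x_t\rangle\Big]\le\frac V\theta+\sum_{t=1}^T\mathbf E\|x_t\|^2 .$$
With (18) and $3a^2\le1/4$, this gives
$$\frac12\sum_{t<T}\mathbf E\|\lambda_t\|^2\le\frac{V+8\Phi}\theta+3Ts^2 .$$
Using (18) again, together with $\theta\le a\le1$, we get $\theta\sum_{t<T}V_t\le C(V+\Phi+Ts^2)$. This proves the stated bound.

The proof used only that the initial state is square-integrable, is determined before the first round, and has $\lambda_0$ in the range of $A$. It therefore applies from any round. $\square$

# C. Proofs for Local ADA

**Proof of Theorem 2.3.** The restriction on $\theta$ implies the hypotheses of Theorem 3.2. Also, $\|A^+\|^2\le1/(\theta\ell)$ gives $V_0\le R^2$.

Let $C_1\ge1$ be the constant in Theorem 3.2, and let $N=\lceil4C_1^2/\theta\rceil$. Some $t^*<N$ satisfies
$$V_{t^*}\le\frac{C_1(V_0+\mathcal N_N)}{\theta N}\le\frac{V_0+\mathcal N_N}{4C_1}.$$
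Applying Theorem 3.2 from round $t^*$ gives
$$V_N\le C_1(V_{t^*}+\mathcal N_N)\le\tfrac14V_0+C\mathcal N_N .$$
Repeat this over consecutive blocks of $N$ rounds, and use Theorem 3.2 within the last block. Then
$$\mathcal E_t\le V_t\le C4^{-\lfloor t/N\rfloor}R^2+C\mathcal N_N.\tag{19}$$
Substituting $N\le C/\theta$, $s^2=\theta^2\sigma^2/(\mu^2K)$ and $a=\theta\sqrt{2\kappa/p}$ proves (a).

For (b), choose
$$\theta^{-1}=C'\max\big\{\sqrt{\kappa/p}\,\log^2(e+S),\ \kappa/K,\ S\log(eK)\big\}.$$
The noise term in (a) is then at most $C\epsilon\,[1/C'+S(e+S)^{-c\sqrt{C'}}]$. This is at most $\epsilon/2$ for a large absolute constant $C'$. The first term is at most $\epsilon/2$ once $t\ge C\theta^{-1}\log(R^2/\epsilon)$. $\square$

**Proof of Theorem 2.4.** Let $\gamma=\eta/K$. All instances below are one-dimensional.

*Step 1: the stepsize limits the rate.* Take identical noiseless objectives $\frac\alpha2x^2$ and $x_0=R$. The dual variables stay at zero, so $\mathcal E_t=(1-\gamma\alpha)^{2Kt}R^2$. The choice $\alpha=L$ forces $\gamma<2/L$, and hence $\gamma\mu<1/2$. The choice $\alpha=\mu$, together with $1-\gamma\mu\ge e^{-2\gamma\mu}$, gives
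$$T\ge\frac{\log(R^2/\epsilon)}{4\gamma\mu K}.\tag{20}$$
This proves the bound involving $\kappa/K$. For the bound involving $S$, it suffices to show that $\epsilon\ge\gamma\sigma^2/(4\mu)$.

*Step 2: the response to noise.* Take $F_m(x)=\frac\mu2x^2$, $x_0=0$, and independent $N(0,\sigma^2)$ gradient noise. In an orthonormal eigenbasis of $I-W$, the coordinates decouple, and $\mathcal E_t$ is the average of their variances. Put $r=(1-\gamma\mu)^K\in(0,1)$. A coordinate with eigenvalue $\vartheta\ge0$ satisfies
$$x_{t+1}=rx_t-\frac{1-r}\mu\widetilde\zeta_t+n_t,$$
where the $n_t$ are independent and centered, with
$$\operatorname{Var}n_t=\frac{\gamma^2\sigma^2(1-r^2)}{1-(1-\gamma\mu)^2}\ge\frac{\gamma\sigma^2(1-r)}{2\mu}.\tag{21}$$
Eliminating the dual variables gives $x_{t+1}=\sum_{j=0}^t\alpha_jn_{t-j}$. With $\varkappa=\tau\vartheta(1-r)/\mu\ge0$, the generating function $Y(w)=\sum_j\alpha_jw^j$ satisfies
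$$\frac1{Y(w)}=1-rw+\frac{\varkappa w}{1-w}\Big(1+\frac\beta{1-\beta w}\Big).$$

*Step 3: the dual update cannot suppress this response.* We claim that $\sum_j\alpha_j^2\ge1/(2(1-r))$. We may assume that the sum is finite, so that the rational function $Y$ has no pole in the closed unit disc. Let $Z(w)=(1+w)Y(w)$. For $w=e^{\mathrm i\varphi}\ne\pm1$, we have $w/(1-w^2)=\mathrm i/(2\sin\varphi)$, and therefore
$$\operatorname{Re}\frac1{Z(w)}=\frac{1-r}2-\frac{\varkappa\beta^2}{2|1-\beta w|^2}\le\frac{1-r}2 .$$
Thus $\operatorname{Re}Z\le\frac{1-r}2|Z|^2\le2(1-r)|Y|^2$ on the unit circle. Averaging over the circle gives $1=Z(0)\le2(1-r)\sum_j\alpha_j^2$, as claimed.

By (21), the variance of each coordinate increases to a limit of at least $\gamma\sigma^2/(4\mu)$. Hence $\epsilon\ge\gamma\sigma^2/(4\mu)$, and (20) completes the proof. $\square$

# D. Proofs for the Extensions

**Proof of Corollary 2.5.** Tune the method as in Theorem 2.3(b) for accuracy $\epsilon'=c\epsilon/\mu$, and run it until (19) gives $V_t\le\epsilon'$. Relabel that round as $0$, and run $N=\lceil1/\theta\rceil$ further rounds. By Theorem 3.2, the quantities $V$, $\Phi$ and $Ns^2$ for this window are all at most $C\epsilon'$.

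In this proof, hats denote averages over $0\le t<N$, and $\hat x$ is the average of $x_{t+1}$. By convexity, $\mathbf Ef(\hat P)\le\Phi/N\le C\theta\epsilon'$.

Since the step count is constant, (4) gives
$$\hat P-\hat x=\hat e-\frac1K\Big(\hat G+\frac{x_N-x_0}N\Big).$$
Here $\mathbf E\|\hat e\|^2\le s^2/K$ and $\mathbf E\|\hat G\|^2\le C(\ell\Phi/N+s^2)$. As $\ell\le K$, it follows that $\ell\,\mathbf E\|\hat P-\hat x\|^2\le C\theta\epsilon'$.

Next, $A\hat x=(\lambda_N-\lambda_0)/N$, and $\bar x$ is the average of $\hat x$ over clients. Therefore
$$\ell\,\mathbf E\|\hat x-\bar x\|^2\le\frac{4V}{\theta N^2}\le C\theta\epsilon' .$$
Every nonnegative $\ell$-smooth function satisfies $f(x)\le2f(y)+\ell\|x-y\|^2$. Combining the three bounds,
$$\eta\,\mathbb E[F(\bar x)-F(x^*)]=\mathbf Ef(\bar x)\le C\theta\epsilon' .$$
Since $\theta/\eta=\mu$, this proves the first statement.

For the second, let $F^\mu$ be the regularized objective, with $\mu=\epsilon/D^2$. Its components are $\mu$-strongly convex and $2L$-smooth, and
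$$F(\bar x)-F(x^*)\le F^\mu(\bar x)-\min F^\mu+\epsilon/2 .$$
Apply the first statement to $F^\mu$ with accuracy $\epsilon/2$. The minimizer of $F^\mu$ lies within $D$ of $x_0$, so its initial error is at most $C\kappa D^2+C(\mu LM)^{-1}\sum_m\|\nabla F_m(x_0)\|^2$. This quantity enters only through a logarithm. $\square$
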